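\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\title[Runge-Kutta Methods in the Pontryagin Method]{Which Runge-Kutta
Methods Can Replace Symplectic Euler in the Pontryagin Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For concave Lipschitz Hamiltonians regularized with accuracy $\delta$, the
Symplectic Pontryagin scheme has a solution whose cost is within
$O(\delta+\Delta t)$ of the optimal value. We show that a consistent,
irreducible partitioned Runge-Kutta method shares this property if and only if
it is symplectic. Negative weights are allowed. For every other such method
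there is a fixed smooth problem on which all discrete solutions stay away from
the optimal value. If a small set of starting positions is discarded, and the
data are smooth at scale $\delta$, steps exponentially small in $1/\delta$
restore convergence. Such steps are needed in the worst case: we construct
regularized data, depending on the method and on $\Delta t$, with $\delta$ of
order $1/\log(1/\Delta t)$ and an error of at least $1/2$ on a fixed ball.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
The Symplectic Pontryagin method of Sandberg and Szepessy \cite{SS} computes
the value function of an optimal control problem at one point at a time. The
value function is the viscosity solution of
\begin{equation}\label{eq:HJ}
u_t+H(x,u_x)=0\quad\text{in }\R^d\times(0,T),\qquad u(x,T)=g(x),
\end{equation}
where $H(x,\lambda)$ is concave in $\lambda$ and in general only Lipschitz
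continuous. When $H$ and $g$ are continuously differentiable, $u(x_s,0)$ is
the cost of one of the solutions to
\begin{equation}\label{eq:HS}
\begin{aligned}
x'&=H_\lambda(x,\lambda),& x(0)&=x_s,\\
-\lambda'&=H_x(x,\lambda),& \lambda(T)&=g'(x(T)).
\end{aligned}
\end{equation}
The method replaces $H$ by a differentiable Hamiltonian at distance at most
$\delta$, and then discretizes \eqref{eq:HS} by the Symplectic Euler scheme.
Sandberg \cite{S} proved that one solution of the resulting equations gives
the value with an error $O(\delta+\Delta t)$. Only Lipschitz constants enter
the estimate, so $\delta$ and $\Delta t$ need not be related, and nothing is
assumed about the optimal paths.

We ask what the symplecticity of the integrator has to do with this estimate.
Let $h=\Delta t=T/N$, and consider a partitioned Runge-Kutta method with $\nu$
stages. Throughout the paper a \emph{method} is of this kind and is
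consistent, which means that $\sum_ib_i=\sum_i\hat b_i=1$. Applied to
\eqref{eq:HS}, it gives for $0\le n\le N-1$
\begin{equation}\label{eq:scheme}
\begin{aligned}
X_{ni}&=x_n+h\sum_ja_{ij}H_\lambda^{nj},&
\Lambda_{ni}&=\lambda_n-h\sum_j\hat a_{ij}H_x^{nj},\\
x_{n+1}&=x_n+h\sum_jb_jH_\lambda^{nj},&
\lambda_{n+1}&=\lambda_n-h\sum_j\hat b_jH_x^{nj},\\
x_0&=x_s,&\lambda_N&=g'(x_N).
\end{aligned}
\end{equation}
The superscript $nj$ denotes evaluation at $(X_{nj},\Lambda_{nj})$. The
\emph{value} of a solution is its cost, computed with the quadrature rule of
the method:
\begin{equation}\label{eq:ubar}
\bar u=g(x_N)+h\sum_{n,i}b_i\big(H^{ni}-\Lambda_{ni}\cdot H_\lambda^{ni}\big).
\end{equation}
The method is called \emph{symplectic} if
\begin{equation}\label{eq:sympl}
b_i=\hat b_i,\qquad b_i\hat a_{ij}+b_ja_{ji}=b_ib_j,\qquad\text{for all }i,j,
\end{equation}
see \cite{HLW}. Symplectic Euler is the case $\nu=1$, $a_{11}=0$,
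$\hat a_{11}=1$.

For a smooth problem every method converges near a nondegenerate solution of
\eqref{eq:HS}, see Keller \cite{Keller}. Symplectic methods are those for
which discretization commutes with optimization \cite{Hager,BLV,SanzSerna},
and Hager \cite{Hager} gives error estimates for them under smoothness,
coercivity and positivity of the weights. Chyba, Hairer and Vilmart \cite{CHV}
asked whether symplectic methods perform better in optimal control, and
observed an advantage in some examples and none in others. The work closest to
ours is that of McLachlan and Offen \cite{MO1,MO2}, applied to control in
\cite{OO}. They show that nonsymplectic methods break certain bifurcations of
Hamiltonian boundary value problems, because the discrete equations are no
longer the equations for a critical point. Their results concern bifurcation
diagrams rather than optimal values, and it is remarked in \cite{Konopik} that
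the relevance to optimal control is not understood. The later studies
\cite{KLSST,Ksous} of the regularized method use Symplectic Euler.

The following example shows that the optimal value itself can be lost. Its
data are not globally Lipschitz, but it can be solved by hand. Identify $\R^2$
with $\C$, keep the dot for the real scalar product, and let
\[
H=\lambda\cdot\ii x-\tfrac12|\lambda|^2,\qquad g=(|x|^2-1)^2,\qquad
x_s=0,\qquad T=1.
\]
Reaching the circle of radius $r$ costs $r^2/2$, so $u(0,0)=7/16$. Apply an
explicit Runge-Kutta method with stability polynomial $\mathsf R$ to both
equations $x'=\ii x-\lambda$ and $\lambda'=\ii\lambda$. Then
$x_N=-(\mathsf R'/\mathsf R)(\ii h)\lambda_N$. The factor is not real for
small $h>0$, since $|\mathsf R(\ii h)|^2$ is a nonconstant polynomial. But
$\lambda_N=g'(x_N)$ is a real multiple of $x_N$. Hence the only discrete
solution is zero, and its value is $1$.

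The results of this paper are the following.
\begin{itemize}
\item The estimate $O(\delta+\Delta t)$ holds for every symplectic method.
With negative weights the minimization argument of \cite{S} is not available,
and the solution is found as a saddle point.
\item Every irreducible nonsymplectic method, whatever its order, fails to
converge for some smooth problem in $\R^3$. This includes methods that are
conjugate to symplectic ones, such as the trapezoidal rule.
\item If a small set of starting positions is excluded, and the regularized
data are smooth at scale $\delta$, every method works for
$\Delta t\le e^{-C/\delta}$. For irreducible nonsymplectic methods, and the
worst regularization of $H$ and $g$, only the constant $C$ can be improved.
\end{itemize}
As in \cite{S}, the positive results provide one accurate solution of the
scheme. The negative results apply to all solutions.

Section \ref{sec:main} contains the statements and the two shortest proofs.
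Symplectic methods are treated in section \ref{sec:upper}. Section
\ref{sec:defect} identifies two quantities which nonsymplectic methods fail to
conserve, and these give the counterexamples in sections \ref{sec:fixed} and
\ref{sec:ball}.

\section{Main Results}\label{sec:main}
We use the class of Hamiltonians in \cite{S}.
\begin{definition}
The pair $(H,g)$ is \emph{admissible} if $H$ is concave in $\lambda$, and
there are positive constants $C_1,C_2,C_3$ such that for all arguments
\begin{equation}\label{eq:Lip}
\begin{split}
|H(x,\lambda_1)-H(x,\lambda_2)|&\le C_1|\lambda_1-\lambda_2|,\\
|H(x_1,\lambda)-H(x_2,\lambda)|&\le C_2|x_1-x_2|(1+|\lambda|),\\
|g(x_1)-g(x_2)|&\le C_3|x_1-x_2|.
\end{split}
\end{equation}
A \emph{$\delta$-regularization} of $(H,g)$ is an admissible $C^1$ pair
$(H^\delta,g^\delta)$ with $|H^\delta-H|\le\delta$ and $|g^\delta-g|\le\delta$
everywhere.
\end{definition}
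When a regularization is present, $C_1,C_2,C_3$ denote its constants. The
running cost is
$L(x,\alpha)=\sup_\lambda\{H(x,\lambda)-\lambda\cdot\alpha\}$. For
differentiable $H$ we have
\begin{equation}\label{eq:Fenchel}
L(x,\alpha)+\lambda\cdot\alpha\ge H(x,\lambda),\quad
\text{with equality exactly when }\alpha=H_\lambda(x,\lambda).
\end{equation}
We work with the value function
\begin{equation}\label{eq:value}
u(x_s,0)=\inf\Big\{\int_0^TL(x,x')\,dt+g(x(T))\Big\},
\end{equation}
where the infimum is over absolutely continuous paths with $x(0)=x_s$. Its
identification with the viscosity solution of \eqref{eq:HJ} is in
\cite{Galbraith}, and is not needed in the proofs. By the definition of $L$, a
$\delta$-regularization changes \eqref{eq:value} by at most $(T+1)\delta$.

\begin{definition}
A method is \emph{reducible} if the stages can be divided into fewer than
$\nu$ classes so that, for each class $\mathcal C$, the sums
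$\sum_{j\in\mathcal C}a_{ij}$ and $\sum_{j\in\mathcal C}\hat a_{ij}$ depend
only on the class of $i$. Otherwise it is \emph{irreducible}.
\end{definition}
In a reducible method each class can be merged into one stage. This does not
change a step whose stage equations are uniquely solvable, so irreducibility
only removes redundant stages.

The scheme has solutions whether or not the method is symplectic.
\begin{lemma}\label{lem:exist}
Let $(H,g)$ be admissible and $C^1$. There are $h_0,R>0$, depending only on
the method, $C_2$, $C_3$ and $T$, such that for $h\le h_0$ the scheme
\eqref{eq:scheme} has a solution, and every solution satisfies
$|\lambda_n|,|\Lambda_{ni}|\le R$. Every sequence of solutions with $h\to0$
has a subsequence which converges uniformly to a solution of \eqref{eq:HS},
and along which $\bar u$ converges to the cost of the limit path.
\end{lemma}
\begin{proof}
Let $c_0$ bound $\sum_j|\hat b_j|$ and all $\sum_j|\hat b_j-\hat a_{ij}|$, and
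let $2c_0C_2h\le1$. Since
$\Lambda_{ni}=\lambda_{n+1}+h\sum_j(\hat b_j-\hat a_{ij})H_x^{nj}$, we get
\[
1+|\Lambda_{ni}|\le2(1+|\lambda_{n+1}|),\qquad
1+|\lambda_n|\le(1+2c_0C_2h)(1+|\lambda_{n+1}|).
\]
Thus $R=2(1+C_3)e^{2c_0C_2T}$ will do.

For existence, regard the slopes $H_\lambda^{nj},H_x^{nj}$ as unknowns. They
determine $X$ forwards and $\Lambda$ backwards. Project each $\Lambda_{nj}$
onto the ball of radius $R$ and evaluate $\nabla H$ to get new slopes. This
map is continuous and bounded, so it has a fixed point by Brouwer's theorem.
The estimate above holds at the fixed point, so the projections are inactive.

Finally, the piecewise linear interpolants of solutions are uniformly
Lipschitz, and the stages are within $O(h)$ of the nodes. The last claim
follows from the Arzel\`a-Ascoli theorem, the continuity of $\nabla H$ and
$g'$, consistency, and \eqref{eq:Fenchel}.
\end{proof}

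\begin{thm}\label{thm:sympl}
Let the method be symplectic, and let $(H^\delta,g^\delta)$ be a
$\delta$-regularization of an admissible pair with value function $u$. There
are $h_0,C>0$, depending only on the method, $C_1,C_2,C_3$ and $T$, such that
for every $x_s\in\R^d$ and $\Delta t\le h_0$ the scheme for
$(H^\delta,g^\delta)$ has a solution with
\[
|\bar u-u(x_s,0)|\le(T+1)\delta+C\Delta t.
\]
\end{thm}

\begin{thm}\label{thm:fixed}
Let the method be irreducible and not symplectic. There are an admissible
$C^\infty$ pair $(H,g)$ with $d=3$, a point $x_s$, and numbers $T,c>0$, such
that for all sufficiently small $\Delta t$ every solution of
\eqref{eq:scheme} satisfies
\[
\bar u\ge u(x_s,0)+c.
\]
\end{thm}

For an irreducible method, three properties are therefore equivalent:
symplecticity, the estimate in Theorem \ref{thm:sympl}, and the existence of
solutions with $\bar u\to u(x_s,0)$ for every smooth admissible problem.

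The starting position in Theorem \ref{thm:fixed} is exceptional. To describe
what happens at most positions we assume that the regularization is smooth at
scale $\delta$, in the sense that
\begin{equation}\label{eq:scale}
|D^kH^\delta|\le M_k\delta^{1-k}(1+|\lambda|),\qquad
|D^kg^\delta|\le M_k\delta^{1-k}.
\end{equation}
These are the derivative bounds produced by a mollifier of width $\delta$.

\begin{thm}\label{thm:most}
Take any method. Let $0<\delta\le1$, and let $(H^\delta,g^\delta)$ be a
$\delta$-regularization of an admissible pair with value function $u$. Assume
that it is $C^3$ and satisfies \eqref{eq:scale} for $k=2,3$. For all $x_s$ in
the unit ball, outside a set of measure at most $e^{C/\delta}\sqrt{\Delta t}$,
the scheme for $(H^\delta,g^\delta)$ has a solution with
\[
|\bar u-u(x_s,0)|\le(T+1)\delta+e^{C/\delta}\sqrt{\Delta t}.
\]
Here $C$ depends only on the method, $d,T,C_1,C_2,C_3,M_2$ and $M_3$.
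\end{thm}
\begin{proof}
We may assume that $h/\delta$ is small, since otherwise the exceptional set
can be the whole ball. Solve the regularized Hamiltonian system backwards from
$x(T)=y$, $\lambda(T)=(g^\delta)'(y)$. Let $X(y)$ be the position at time
zero and $U(y)$ the cost. The backward stage equations are contractions, so
the method defines continuous counterparts $X_h$ and $U_h$. The duals are
bounded as in Lemma \ref{lem:exist}, and Gronwall's inequality gives
\[
|DX|,\ |D^2X|,\ |DU|\le A,\qquad |X_h-X|,\ |U_h-U|\le Ah,
\qquad A=e^{C/\delta}.
\]
Consider the points $|y|\le1+C_1T$ where the least singular value of $DX$ is
at most $2A\sqrt h$, and exclude their image under $X$. It has measure at most
$CA^d\sqrt h$ by the area formula.

Let $x_s$ be a remaining point. By Theorem \ref{thm:sympl} for Symplectic
Euler and Lemma \ref{lem:exist}, there is a $y$ with $X(y)=x_s$ for which
$U(y)$ is the optimal value of the regularized problem. The map
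\[
y'\mapsto y'-DX(y)^{-1}\big(X_h(y')-x_s\big)
\]
sends the ball $|y'-y|\le\sqrt h$ into itself. A fixed point gives a solution
of the scheme, with $|U_h(y')-U(y)|\le Ah+A\sqrt h$.
\end{proof}

The exponential comes from Gronwall's inequality and looks wasteful. Our last
theorem shows that it cannot be avoided.

\begin{thm}\label{thm:ball}
Let the method be irreducible and not symplectic. There are $T,c,C>0$, a ball
$\mathcal B\subset\R^6$ centered at the origin, and an admissible pair $(H,0)$
with value function $u\equiv0$, such that the following holds. For every
sufficiently small $\Delta t$ there are a number $\delta$ with
\[
c\le\delta\log(1/\Delta t)\le C
\]
and a $C^\infty$ $\delta$-regularization $(H^\delta,g^\delta)$ of $(H,0)$, for
which every solution of the scheme, from every $x_s\in\mathcal B$, has
$\bar u\ge1/2$. The regularizations satisfy \eqref{eq:Lip}, and
\eqref{eq:scale} for all $k\ge2$, with constants independent of $\Delta t$.
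\end{thm}

On these same data a symplectic method has error $O(\delta)$, and it attains
this accuracy already with $O(1/\delta)$ steps. The regularizations are
designed for the given method and step. No claim is made about a particular
smoothing procedure.

\section{Upper bound of $|\bar u-u(x_s,0)|$ for symplectic
methods}\label{sec:upper}
We shall select a critical value of the discrete action by a linking argument.
The next lemma is a variant of Rabinowitz's saddle point theorem
\cite{Rabinowitz}. The idea that such a critical value is stable under uniform
perturbations of a generating function is taken from symplectic topology, see
Viterbo \cite{Viterbo}.

\begin{lemma}\label{lem:link}
Let $F\in C^1(\R^k\times\R^k)$ satisfy $|\nabla F|\to\infty$ at infinity. Let
$\sigma:\R^k\to\R^k$ be continuous, $\alpha^*\in\R^k$, and $c_-\le c_+$. If
\[
F(\alpha,\sigma(\alpha))\ge c_-\quad\text{and}\quad
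F(\alpha^*,\Lambda)\le c_+\qquad\text{for all }\alpha,\Lambda,
\]
then $F$ has a critical value in $[c_-,c_+]$.
\end{lemma}
\begin{proof}
Otherwise $|\nabla F|\ge2\kappa>0$ on $\{c_-\le F\le c_+\}$. A partition of
unity gives a smooth vector field of length at most one, along which the
derivative of $F$ is at least $\kappa$ on this set. Its flow $\Phi$ at a time
greater than $(c_+-c_-)/\kappa$ maps $\{F\ge c_-\}$ into $\{F>c_+\}$. The
first component of $\Phi(\alpha,\sigma(\alpha))$ differs from $\alpha$ by a
bounded continuous function. By Brouwer's theorem it takes the value
$\alpha^*$, which contradicts $F(\alpha^*,\cdot)\le c_+$.
\end{proof}

\begin{lemma}\label{lem:globLip}
Let the method be symplectic, and let $(H,g)$ be admissible and $C^1$ with
$|H_x|\le C_4$, $C_4>0$. For every $h$ the scheme has a solution with
$|\bar u-u(x_s,0)|\le cC_1C_4Th$, where $c$ depends only on the method.
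\end{lemma}
\begin{proof}
Write $u=u(x_s,0)$ and $\eps=C_1C_4Th$. If $b_i=0\ne b_j$, then
\eqref{eq:sympl} gives $a_{ji}=\hat a_{ji}=0$. Stages of weight zero thus
affect neither the other stages nor $\bar u$, and they can be found afterwards
by Brouwer's theorem. We therefore assume that all $b_i\ne0$.

\emph{Step 1.} For $\beta,\mu\in(\R^d)^N$ put $x_n=x_s+h\sum_{k<n}\beta_k$ and
\begin{align*}
E(\beta,\mu)&=g(x_N)+h\sum_n\big(H(x_n,\mu_n)-\mu_n\cdot\beta_n\big),\\
J(\beta)&=\sup_\mu E(\beta,\mu)=g(x_N)+h\sum_nL(x_n,\beta_n).
\end{align*}
We have $L(x,\alpha)=\infty$ for $|\alpha|>C_1$, and
$L(x,\alpha)\le L(y,\alpha)+C_4|x-y|$. Piecewise linear interpolation gives
$u\le J(\beta)+\eps/2$. Averaging the velocity of a path over each time
interval gives $\inf J\le u+\eps/2$, by Jensen's inequality.

Choose $\beta^*$ with $J(\beta^*)\le u+\eps$. For every $\beta$ there is a
$\mu$ with $E(\beta,\mu)>u-\eps$, and the same $\mu$ works in a neighborhood
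of $\beta$. Since $E$ is concave in $\mu$, a partition of unity yields a
continuous $\sigma$ such that
\begin{equation}\label{eq:Ebounds}
E(\beta,\sigma(\beta))\ge u-\eps,\qquad E(\beta^*,\mu)\le u+\eps,
\qquad\text{for all }\beta,\mu.
\end{equation}

\emph{Step 2.} We define a truncated action. Let $\pi_\rho:\R^d\to\R^d$ be a
smooth map which is the identity on the closed ball of radius $\rho$, with
$|\pi_\rho|\le2\rho$ and $\|D\pi_\rho\|\le1$. Put
\[
c_1=1+\max_j\sum_i|b_ia_{ij}/b_j|,\qquad
\rho=\Big(1+\sum_i|b_i|\Big)c_1C_4h.
\]
For independent variables $\alpha_{ni},\Lambda_{ni}\in\R^d$, let
$\beta_n=\sum_ib_i\alpha_{ni}$ and $\mu_n=\sum_ib_i\Lambda_{ni}$, and let
$x_n$ be as in Step 1. Define
\begin{gather*}
\tilde X_{ni}=x_n+h\sum_ja_{ij}\pi_{C_1}(\alpha_{nj}),\qquad
\tilde\Lambda_{ni}=\mu_n+\pi_\rho(\Lambda_{ni}-\mu_n),\\
F(\alpha,\Lambda)=g(x_N)+h\sum_{n,i}b_i
\big(H(\tilde X_{ni},\tilde\Lambda_{ni})-\Lambda_{ni}\cdot\alpha_{ni}\big).
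\end{gather*}
This is a nondegenerate quadratic form plus a function with bounded gradient,
so $|\nabla F|\to\infty$. The truncations and $\sum_ib_i=1$ give, everywhere,
\begin{equation}\label{eq:FE}
\Big|F(\alpha,\Lambda)-E(\beta,\mu)
+h\sum_{n,i}b_i(\Lambda_{ni}-\mu_n)\cdot(\alpha_{ni}-\beta_n)\Big|\le c\eps.
\end{equation}
The sum in \eqref{eq:FE} vanishes when $\alpha_{ni}=\beta_n^*$ for all $n,i$,
and also when $\Lambda_{ni}=\sigma_n(\beta)$ for all $n,i$. By
\eqref{eq:Ebounds} and Lemma \ref{lem:link}, $F$ has a critical point with
$|F-u|\le(c+1)\eps$.

\emph{Step 3.} We show that the truncations are inactive at this point. Let
superscripts refer to $(\tilde X,\tilde\Lambda)$, and set
$\lambda_n=g'(x_N)+h\sum_{k\ge n}\sum_ib_iH_x^{ki}$. The equation
$\partial F/\partial\alpha_{nj}=0$ reads
\begin{equation}\label{eq:crit}
\Lambda_{nj}=\lambda_{n+1}
+hD\pi_{C_1}(\alpha_{nj})^T\sum_i\frac{b_ia_{ij}}{b_j}H_x^{ni}.
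\end{equation}
Hence $|\Lambda_{nj}-\lambda_{n+1}|\le c_1C_4h$ and
$|\Lambda_{nj}-\mu_n|\le\rho$. At these arguments $\pi_\rho$ and its
derivative agree with the identity. The equation
$\partial F/\partial\Lambda_{nj}=0$ now gives $\alpha_{nj}=H_\lambda^{nj}$.
Thus $|\alpha_{nj}|\le C_1$, and $\pi_{C_1}$ is inactive as well. By
\eqref{eq:sympl} we have $b_ia_{ij}/b_j=b_i-\hat a_{ji}$, so \eqref{eq:crit}
is the equation for $\Lambda_{nj}$ in \eqref{eq:scheme}. The critical point
solves the scheme, and $F=\bar u$ there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sympl}]
It is enough to treat a $C^1$ pair $(H,g)$ with $\delta=0$. Take $h_0$ and $R$
from Lemma \ref{lem:exist} with $2C_2$ in place of $C_2$, and let
\[
\hat H(x,\lambda)=\max_{|\mu|\le R+1}\big\{H(x,\mu)-C_1|\lambda-\mu|\big\}.
\]
Then $\hat H\le H$, with equality for $|\lambda|\le R+1$. Moreover $\hat H$ is
concave in $\lambda$, satisfies \eqref{eq:Lip}, and has Lipschitz constant
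$C_4=C_2(R+2)$ in $x$. Let $\hat u$ be its value at $(x_s,0)$, so that
$\hat u\le u(x_s,0)$.

A mollification of $\hat H$ of radius at most one satisfies \eqref{eq:Lip}
with constants $C_1$ and $2C_2$. Apply Lemma \ref{lem:globLip} to it and let
the radius tend to zero, with $h\le h_0$ fixed. The solutions have duals
bounded by $R$. A subsequence therefore converges to a solution of the scheme
for $H$, with $|\bar u-\hat u|\le cC_1C_4Th$. Letting $h\to0$ and using Lemma
\ref{lem:exist}, we find that $\hat u$ is the cost of a path for $(H,g)$.
Hence $\hat u=u(x_s,0)$.
\end{proof}

\section{Defects of nonsymplectic methods}\label{sec:defect}
From now on the method is irreducible and not symplectic. It is classical that
\eqref{eq:sympl} is then violated in a way that affects symplectic forms and
quadratic invariants, see \cite[Section VI.7]{HLW}. We need versions of this
fact for special Hamiltonians, and include the proofs.

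Let $\Psi_h$ denote one forward step for a Hamiltonian $K$, and put
\[
A_{ij}=\operatorname{diag}(a_{ij},\hat a_{ij}),\qquad
W_i=\operatorname{diag}(b_i,\hat b_i).
\]
Fix $\kappa>0$ with $\kappa\max_i\sum_j\|A_{ij}\|\le1/2$.

\begin{lemma}\label{lem:separate}
There is a smooth function $K_0(q,p)$ on $\R^2$ with
$\sup\|D^2K_0\|<\kappa$, for which the step of length $h=1$ from the origin
has $\nu$ distinct stage points.
\end{lemma}
\begin{proof}
The stage equations are $Z_i=\sum_jA_{ij}f(Z_j)$, where $f$ is the Hamiltonian
vector field, and they form a contraction. Among the functions satisfying the
Hessian bound, choose $K_0$ with the largest number $\ell$ of distinct stage
points. Equality of stage points divides the stages into $\ell$ classes.

For small $\eta\in(\R^2)^\ell$, add to $K_0$ a $C^2$-small function whose
Hamiltonian vector field is the constant $\eta_{\mathcal C}$ near the stage
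point of each class $\mathcal C$. Distinct stage points remain distinct. By
maximality, equal stage points remain equal. The new slopes $k_{\mathcal C}$
therefore lie in the linear subspace of $(\R^2)^\ell$ on which
\[
Z_i(k)=\sum_{\mathcal C}\Big(\sum_{j\in\mathcal C}A_{ij}\Big)k_{\mathcal C}
\]
depends only on the class of $i$. For $i\in\mathcal C$ we have
$\eta_{\mathcal C}=k_{\mathcal C}-f(Z_i(k))$. A smooth image of the subspace
thus contains an open set, so the subspace is all of $(\R^2)^\ell$.
Irreducibility gives $\ell=\nu$.
\end{proof}

In dimension three we write $x=(q,z)$ and $\lambda=(p,\zeta)$, both in
$\R\times\C$. Rotations multiply $z$ and $\zeta$ by the same unit complex
number. The flow of a rotation invariant Hamiltonian conserves the angular
momentum
\[
Q=\zeta\cdot\ii z=\operatorname{Im}(\bar z\zeta).
\]
Let $\Sigma=\{Q=0\}$. For polynomial $K$, the Taylor coefficients of $\Psi_h$
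at $h=0$ are polynomials in the initial point and the coefficients of $K$.

\begin{lemma}\label{lem:defect}\
\begin{itemize}
\item[a)] There is a polynomial $K(q,p)$ with $K_{pp}(0)<0$ for which the
power series $\det D\Psi_h(0)-1$ is not zero.
\item[b)] There is a rotation invariant polynomial $K$ on $\R^3\times\R^3$,
with $K_{\lambda\lambda}(0)$ negative definite, for which some Taylor
coefficient of $Q\circ\Psi_h$ does not vanish identically on $\Sigma$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1.} The sign conditions define nonempty open sets of polynomials of
any bounded degree at least two. If a) is false, the identity
$\det D\Psi_h(0)=1$ therefore holds for all polynomials. If b) is false, the
identity $Q\circ\Psi_h=0$ on $\Sigma$ holds for all invariant polynomials.

Regard $K_0$ as a function on $\R^2$ or $\R^6$, respectively, and take a large
ball about the origin. For $K$ close to $K_0$ in $C^2$ on this ball, initial
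points of norm at most two, and $0\le h\le1$, the stage equations are a
contraction with all stages in the interior of the ball. For polynomial $K$
the solution is analytic in $h$, so the identity in question extends to $h=1$.
It extends to smooth $K$ by polynomial approximation in $C^2$. In case b) we
take $K$ invariant and average the approximations over rotations.

Let $\chi_i(q,p)$ be a smooth cutoff which is one near the $i$th stage point
of $K_0$ and zero near the others. A step of length one for a linear system,
with matrix $B_i$ at stage $i$, is a rational function of these matrices:
\begin{equation}\label{eq:P}
P=I+\sum_iW_iB_i+\sum_{i,j}W_iB_iA_{ij}B_j+O(|B|^3).
\end{equation}
Below, $E_{12}$ and $E_{21}$ are the $2\times2$ matrix units, and
$\delta_{ki}$ is the Kronecker symbol.

\emph{Step 2.} Suppose that a) is false. Add to $K_0$ the products of $\chi_i$
with small quadratic forms centered at the stage points. The stage points do
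not move, while the matrices $B_i=Df(Z_i)$ fill an open set of $\nu$-tuples of
trace free matrices. Hence the rational function $\det P$ is identically one
on trace free matrices. The choice
$B_k=\delta_{ki}e_1\operatorname{diag}(1,-1)$ gives
$\det P=1+e_1(b_i-\hat b_i)+O(e_1^2)$. The choice
$B_k=\delta_{ki}e_1E_{12}+\delta_{kj}e_2E_{21}$ gives
\[
\det P=1+e_1e_2(b_i\hat a_{ij}+\hat b_ja_{ji}-b_i\hat b_j)+O(|e|^3).
\]
Thus \eqref{eq:sympl} holds, a contradiction.

\emph{Step 3.} Suppose that b) is false. Take
$K=K_0+e_1\chi_jQ+e_2\chi_i|\zeta|^2/2$ and start from $q=p=0$. The $(q,p)$
stages are those of $K_0$. The pair $(z,\zeta)$ is multiplied by
\eqref{eq:P}, with the complex matrices
$B_k=\delta_{kj}\ii e_1I+\delta_{ki}e_2E_{12}$. From $(z,\zeta)=(1,1)$, with
$e_2=0$, the new angular momentum is $e_1(\hat b_j-b_j)+O(e_1^2)$. From
$(z,\zeta)=(0,1)$ it is
\[
e_1e_2(b_i\hat b_j-b_i\hat a_{ij}-b_ja_{ji})+O(|e|^3).
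\]
Both initial points lie in $\Sigma$, so \eqref{eq:sympl} follows again.
\end{proof}

We shall also need a way to make Hamiltonians globally concave. Fix smooth
radial functions $\chi\ge0$ and $\mathcal N$. Let $\chi(\xi)=1$ for
$|\xi|\le2$ and $\chi(\xi)=0$ for $|\xi|\ge3$. Let $\mathcal N$ be convex,
vanish for $|\xi|\le1$, have positive definite Hessian for $2\le|\xi|\le3$,
and differ from $|\xi|$ by a constant for $|\xi|\ge4$. Suppose that $B(x,\xi)$
is concave in $\xi$ for $|\xi|\le2\rho$, and that its $\xi$-derivatives of
order at most two are bounded for $|\xi|\le3\rho$. Then
\begin{equation}\label{eq:ext}
\mathcal E_\rho B=\chi(\xi/\rho)B(x,\xi)-M\rho\,\mathcal N(\xi/\rho)
\end{equation}
equals $B$ for $|\xi|\le\rho$. It is concave in $\xi$ if $M$ is large enough,
depending only on $\rho$ and those bounds.

Apply this to $\chi(x/\rho)K$, with $K$ from Lemma \ref{lem:defect} and $\rho$
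small. We obtain a smooth Hamiltonian, concave in the dual variable, which
equals $K$ near the origin and has bounded derivatives of all positive orders.
It is rotation invariant in case b). We call it the \emph{extension} of $K$.

\section{Lower bound of $\bar u-u(x_s,0)$ for a fixed
problem}\label{sec:fixed}
We construct a problem with a circle of optimal paths. Both boundary
conditions will require zero angular momentum, while the method changes the
angular momentum along these paths.

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\emph{Step 1.} Let $H$ be the extension of the polynomial $K$ in Lemma
\ref{lem:defect} b). Near the origin write
$Q\circ\Psi_h=Q+\sum_{k\ge2}h^k\beta_k$. The linear term vanishes by
consistency. Let $\beta=\beta_{r+1}$ be the first coefficient which is not
identically zero on $\Sigma$. The set $\Sigma$ is the image of $\R^5$ under
the analytic map
\[
(q,p,a,b,\theta)\mapsto(q,ae^{\ii\theta},p,be^{\ii\theta}).
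\]
Hence $\beta$ does not vanish on any nonempty relatively open subset of
$\Sigma$.

Consider initial points near the origin with $z=0$ and $\zeta\ne0$. They form
a hypersurface in the smooth part of $\Sigma$. By invariance,
$K_\zeta(q,0,p,0)=0$. Strict concavity then gives $z'=K_\zeta\ne0$ at these
initial points, so their trajectories sweep out an open subset of $\Sigma$ in
arbitrarily short time. Along one of them, $\gamma(t)=(x(t),\lambda(t))$, the
analytic function $\beta\circ\gamma$ is not identically zero. For all small
$T>0$ we thus have
\begin{equation}\label{eq:drift}
\int_0^T\beta(\gamma(t))\,dt\ne0,\qquad z(T)\ne0,\qquad
\zeta\ne0\text{ on }[0,T].
\end{equation}
Put $x_s=x(0)$. Fix $T$ so small that $H=K$ near $\gamma$, and that the method
of characteristics gives a smooth solution of
\[
\phi_t+H(x,\phi_x)=0,\qquad\phi(x,0)=\lambda(0)\cdot x,
\]
on $\R^3\times[0,T]$. This is possible since the derivatives of $H$ are
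bounded. The gradient of $\phi$ is bounded, and $\phi_x(x(t),t)=\lambda(t)$.
After a rotation we may assume that $z(T)$ is real and positive.

\emph{Step 2.} Let $0\le\psi\le1$ be smooth, zero near $0$, and one on
$[z(T)/2,\infty)$. Define the invariant function
\[
g(q,z)=\psi(|z|)\phi(q,|z|,T)
+\big(1-\psi(|z|)\big)\big(\phi(q,0,T)+z(T)\sup|\phi_x|\big).
\]
It is smooth and Lipschitz, and $g(q,z)\ge\phi(q,|z|,T)$ with equality near
$x(T)$. Since $Q(\gamma(T))=0$, we have $g'(x(T))=\lambda(T)$.

Rotations fix $x_s$ and preserve costs. Rotate an arbitrary path $y$ from
$x_s$ so that its final $z$-component is nonnegative. By \eqref{eq:Fenchel},
\[
\int_0^TL(y,y')\,dt+g(y(T))\ge\int_0^TL(y,y')\,dt+\phi(y(T),T)
\ge\phi(x_s,0).
\]
Equality throughout holds exactly when $y'=H_\lambda(y,\phi_x(y,t))$, that is,
when $y=x$. The optimal paths are therefore the rotations of $x$. By
uniqueness for the backward Hamiltonian flow, the solutions of \eqref{eq:HS}
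with optimal cost are the rotations of $\gamma$.

\emph{Step 3.} If the theorem fails for these data, there are solutions of the
scheme with $h\to0$ and $\limsup\bar u\le u(x_s,0)$. By Lemma \ref{lem:exist}
and Step 2 we may assume, after a rotation, that they converge uniformly to
$\gamma$. Since $\nabla Q\ne0$ on $\gamma$, we have $|\beta_k|\le C|Q|$ near
$\gamma$ for $k\le r$. The angular momenta $Q_n=Q(x_n,\lambda_n)$ then satisfy
\[
Q_{n+1}=\big(1+O(h^2)\big)Q_n+h^{r+1}\beta(x_n,\lambda_n)+O(h^{r+2}).
\]
As $z_0=0$, we have $Q_0=0$, and hence
\[
Q_N=h^r\Big(\int_0^T\beta(\gamma(t))\,dt+o(1)\Big).
\]
This is nonzero for small $h$, by \eqref{eq:drift}. But $\lambda_N=g'(x_N)$
and the invariance of $g$ give $Q_N=0$.
\end{proof}

\section{Lower bound of $\bar u-u(x_s,0)$ on a ball}\label{sec:ball}
The proof of Theorem \ref{thm:ball} has two ingredients. Lemma
\ref{lem:torque} turns the area defect of the method into an angular momentum
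of order $h^r$, which is bounded away from zero around a small circle. Lemma
\ref{lem:double} provides a flow which doubles angles, so that its adjoint
doubles angular momenta. Data smooth at scale $\delta$ leave room for a number
of doublings of order $1/\delta$.

Fix a smooth $\varphi\ge0$ with support in $[1/4,3/4]$ and integral one. A
state variable $s$ will serve as a clock. It is driven by a term $\lambda_s$
in the Hamiltonian, and its dual $\lambda_s$ affects no other equation.

\begin{lemma}\label{lem:torque}
There are an integer $r\ge1$, constants $c,C>0$, a compact interval
$\mathcal I\subset(2,3)$ of positive length, a smooth function
$K_*(s,z,\zeta)$ on $\R\times\C\times\C$, and smooth functions $g_h(s,z)$ for
small $h$, with the following properties.
\begin{itemize}
\item[a)] $K_*$ is concave in $\zeta$ and vanishes for $s\le1/4$. It is
bounded with all derivatives where $\zeta$ is bounded, and $\nabla_zK_*$ is
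bounded everywhere. The functions $g_h$ and each of their derivatives are
bounded independently of $h$.
\item[b)] Suppose that steps of length $h$ for $\lambda_s+K_*$ lead from
$(s,z,\zeta)$ with $s\le0$ to $(s',z',\zeta')$ with $s'\in\mathcal I$ and
$\zeta'=\nabla_zg_h(s',z')$. Then
\[
|\zeta|\le Ch^r|z|,\qquad\text{and}\qquad
|\zeta\cdot\ii z|\ge ch^r|z|^2\quad\text{if }|z|\le c.
\]
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1.} Let $K$ be the extension of the polynomial in Lemma
\ref{lem:defect} a). Let $0<\tau<1/2$ be small, and let $0\le\theta\le1$ be
smooth with $\theta(s)=0$ for $s\le2$ and $\theta(s)=1$ for $s\ge2+\tau$. One
step for $\lambda_s+\theta(s)K(q,p)$ has a Jacobian determinant in $(q,p)$
with the asymptotic expansion $1+\sum_{k\ge2}h^k\beta_k(s,q,p)$, uniformly on
$\R^3$. The coefficients vanish for $s\le2$ and are independent of $s$ for
$s\ge2+\tau$. By the choice of $K$ there is a first one,
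$\beta=\beta_{r+1}$, which is not identically zero. There are thus an exact
trajectory $(q(s),p(s))$ and an interval $\mathcal I\subset(2,2+2\tau)$ such
that
\begin{equation}\label{eq:area}
\int_2^{s'}\beta(s,q(s),p(s))\,ds\ne0\qquad\text{for all }s'\in\mathcal I.
\end{equation}
Translate $K$ so that $q(2)=0$. Write $z=(z_1,z_2)$, and choose
$V\in C_c^\infty(\R^2)$ with
\[
\nabla V(0)=(p(2),0),\qquad V_{z_1z_2}(0)\ne0,\qquad\|D^2V\|\le\tau.
\]
This is possible if the support is large. Define
\[
K_*=-\varphi(s)V(z)+\theta(s)K(z_1,\zeta_1).
\]

\emph{Step 2.} For $2<s'<2+2\tau$, let $\Phi:(z,\zeta)\mapsto(z',\zeta')$ be
the numerical flow from a nonpositive clock value to $s'$. Steps starting at
$s\le0$ do not change $(z,\zeta)$, so we may always use $\lceil3/h\rceil$
steps. Consequently $\Phi$ is smooth in $(s',z,\zeta)$, with derivatives
bounded independently of $h$. It is the map
$\zeta\mapsto\zeta+\varkappa\nabla V(z)$, where $\varkappa=1+O(h)$, followed
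by a map $\Theta$ of $(z_1,\zeta_1)$. We take $\tau$ so small, depending only
on $K$ and the method, that $\|D\Phi-I\|\le1/20$ for small $h$.

The image of $\{\zeta=0\}$ under $\Phi$ is a graph $\zeta'=\eta(z')$, with
$\|D\eta\|\le1/19$. Pulling back $\sum_jd\zeta_j'\wedge dz_j'$ to
$\{\zeta=0\}$ gives
\[
\operatorname{curl}\eta\;\det\frac{\partial z'}{\partial z}
=\varkappa V_{z_1z_2}(z)\,(1-\det D\Theta).
\]
Multiplication of the determinants of the steps gives
$\det D\Theta=1+h^r\int_2^{s'}\beta\,ds+O(h^{r+1})$, where the integral is
along the corresponding exact trajectory. Let $z_*$ be the first component of
$\Phi(0,0)$. We conclude that $|\operatorname{curl}\eta|\le Ch^r$ everywhere.
For $s'\in\mathcal I$, \eqref{eq:area} shows that $\operatorname{curl}\eta$
has one sign, and modulus at least $ch^r$, on a disc about $z_*$ whose radius
is independent of $h$ and $s'$.

\emph{Step 3.} Define
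\[
g_h(s',z_*+v)=\int_0^1\eta(z_*+tv)\cdot v\,dt,\qquad
f(z_*+v)=\int_0^1t\operatorname{curl}\eta(z_*+tv)\,dt.
\]
Differentiation shows that
\begin{equation}\label{eq:Poincare}
\eta(z')-\nabla_zg_h(s',z')=f(z')\,\ii(z'-z_*).
\end{equation}
The field $\eta$ is the sum of a compactly supported field and a field
$(a(z_1'),0)$ with $a$ compactly supported. The supports and derivatives are
bounded uniformly in $h$ and $s'$. The first part contributes to $g_h$ a
function which is homogeneous of degree zero in $v$ for large $v$. The second
contributes a primitive of $a$. After multiplication by a cutoff in $s'$ which
is one on $\mathcal I$, the function $g_h$ therefore satisfies a).

By \eqref{eq:Poincare}, the terminal condition in b) is
\[
\zeta'-\eta(z')=-f\,\ii(z'-z_*),\qquad f=f(z').
\]
The left side vanishes when $\zeta=0$, and by Step 2 it differs from $\zeta$
by at most $|\zeta|/10$. Also $|z'-z_*-z|\le(|z|+|\zeta|)/20$. Since $|f|\le1$
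for small $h$, we obtain
\[
|\zeta+f\,\ii z|\le\tfrac3{20}|\zeta|+\tfrac1{20}|f||z|,
\qquad\text{and hence}\qquad|\zeta+f\,\ii z|\le\tfrac14|f||z|.
\]
Step 2 gives $|f|\le Ch^r$ always, and $|f|\ge ch^r$ when $|z|$ is small. This
proves b).
\end{proof}

The next lemma is a version of Smale's solenoid \cite{Smale}. Since all
solutions of the scheme must be controlled, we need bounds also for orbits
which stay away from the circle. For $v=(z,w)\in\C^2$ let
$\|v\|=\max(|z|,|w|)$ and $D_\rho=\{\|v\|\le\rho\}$. Operator norms on $\C^2$
refer to this norm.

\begin{lemma}\label{lem:double}
There are $\rho\ge8$ and a smooth vector field $Y(t,v)$ on $\C^2$, bounded
with all derivatives and zero unless $1/4\le t\le3/4$, whose flow $G$ from
time zero to time one satisfies the following.
\begin{itemize}
\item[a)] If $v\in D_{\rho+1}$, then $G(v)\in D_\rho$ and $\|DG(v)\|\le2$.
\item[b)] If $G(v)\notin D_\rho$, then $\|DG(v)\|\le1$.
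\item[c)] If $v\in D_{\rho+1}$ and $3\le|z|\le5$, then the first component of
$G(v)$ is $z^2/|z|$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a smooth $\varrho$ with $\varrho(t)=t^2/4$ for $t\le1$ and
$\varrho(t)=t$ for $t\ge3$, such that $0<\varrho'\le2$ and $\varrho(t)\le t$
for $t>0$. The map $S(z)=\varrho(|z|)z^2/|z|^2$ is smooth. Its derivative is
invertible for $z\ne0$, and has norm at most $2$ everywhere and at most $1/2$
on the unit disc. Let $\psi$ be a cutoff in the open unit disc which is one
near the origin, and put
\[
\Gamma(z,w)=\big(S(z)+\psi(z)w,\ z-(1-\psi(z))DS(z)^{-1}w\big).
\]
On $\{w=0\}$ this map is injective and has Jacobian determinant one. For small
$\mu>0$, the map $G_0(z,w)=\Gamma(z,\mu w)$ is therefore an orientation
preserving embedding of $D_7$. On $D_7$, the derivative of its second
component has norm $1+O(\mu)$. That of the first has norm at most $2$ for
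$|z|\ge1$, and at most $1/2+O(\mu)$ for $|z|\le1$. Hence $\|DG_0\|\le2$.

We extend $G_0$ by the usual disc isotopy \cite[Chapter 8]{Hirsch}. Join the
identity to $DG_0(0)$ through linear maps of positive determinant, and
continue to $G_0$ through the embeddings $G_0(tv)/t$. Cutting off the velocity
field gives a flow, supported in some $D_\rho$ with $\rho\ge8$, whose final
map $G_1$ equals $G_0$ on $D_6$.

Let $W$ be a smooth convex radial function on $\C$, with $W=0$ for $|z|\le5$
and $\nabla W=z/|z|$ for $|z|\ge6$. Let $\Pi$ be the flow at time $\rho$ of
$-(\nabla W(z),\nabla W(w))$. Then $\|D\Pi\|\le1$ and
$\Pi(D_{\rho+1})\subset D_6$, and $\Pi$ leaves $z$ unchanged when $|z|\le5$.
The map $G=G_1\circ\Pi$ has all three properties. A reparametrization of time
gives $Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
\emph{Step 1.} We define the data. Let $A\ge1$ be a constant which is fixed in
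Step 4, and let $m$ be the largest integer with $2^mh^r/m\le A$. With
$\eps=1/m$ we have
\begin{equation}\label{eq:m}
A/2\le2^mh^r\eps\le A,\qquad\eps\log(1/h)\to(\log2)/r.
\end{equation}
In particular $h/\eps^k\to0$ for every $k$.

The state is $(s,y,v)\in\R\times\R\times\C^2$ with $v=(z,w)$, and the dual is
$(\lambda_s,\lambda_y,\lambda_v)$. Put $\xi=(\zeta,\omega)=\lambda_v/\eps$.
Let $\mathbf n(z)=z/\sqrt{1+|z|^2}$, and let $\psi$ now be a cutoff in
$(1/2,2)$ which is one near $1$. Define a vector field $Y^\eps(s,y,v)$, zero
for $s\notin[1,6]$, by
\[
Y^\eps=
\begin{cases}
-3\varphi(s-1)\big(\mathbf n(z/\eps),\mathbf n(w/\eps)\big),&1\le s\le2,\\
\varphi(s-2)\big(0,e^{\ii y/\eps}\big),&2\le s\le3,\\
\varphi(s-3)\big(4\eps\psi(|w|)(w/|w|)^m,0\big),&3\le s\le4,\\
-3\varphi(s-4)\big(0,\mathbf n(w/\eps)\big),&4\le s\le5,\\
\sum_{k=0}^{m-1}Y\big((s-5)/\eps-k,v/\eps\big),&5\le s\le6.
\end{cases}
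\]
Then $|D^kY^\eps|\le c_k\eps^{-k}$ for all $k\ge0$. With $R$ to be fixed in
Step 2, let
\begin{align*}
B&=\xi\cdot Y^\eps(s,y,v)+K_*(s-6,z,\zeta),\\
H^\delta&=\lambda_s+\varphi(s-1)\Big(1-\sqrt{1+\lambda_y^2}\Big)
+\eps\,(\mathcal E_RB)(s,y,v,\lambda_v/\eps),\\
g^\delta&=\eps\,g_h(s-6,z).
\end{align*}
The constant $M$ in \eqref{eq:ext} can be taken independent of $h$. Let
\[
H=\lambda_s+\varphi(s-1)\Big(1-\sqrt{1+\lambda_y^2}\Big)-M|\lambda_v|.
\]
The running cost of $H$ is nonnegative, and it vanishes when only the clock
moves. Thus $(H,0)$ has value function zero. If $\delta$ is a sufficiently
large fixed multiple of $\eps$, then $(H^\delta,g^\delta)$ is a
$\delta$-regularization of $(H,0)$. Each differentiation of the last term of
$H^\delta$ costs at most a factor $C/\eps$, so \eqref{eq:Lip} and
\eqref{eq:scale} hold uniformly in $h$.

Let $T-6$ be the midpoint of $\mathcal I$. Let $\mathcal B$ have radius half
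the length of $\mathcal I$, which is less than $1/2$. Consider any solution of
the scheme with $x_s\in\mathcal B$. Its final clock value lies in
$6+\mathcal I$. All estimates below are uniform over these solutions.

By the value of a variable at one of the junctions $s=1,\dots,5$ or
$s=5+k\eps$, $1\le k\le m$, we mean its value at the last node not beyond that
junction. The function $B$ vanishes within distance $\eps/4$ of each junction,
so for small $h$ no step involves two of its pieces.

\emph{Step 2.} We show that the modification of $B$ in \eqref{eq:ext} is never
used. Call a step \emph{regular} if all its stage values of $\xi$ have norm
less than $R$. A regular step is a step for the equations
\[
v'=B_\xi,\qquad\xi'=-B_v,\qquad\lambda_y'=-\eps B_y.
\]
Since $H^\delta_v$ is bounded, the stage values of $\xi$ in step $n$ are
within $O(h/\eps)$ of $\xi_{n+1}$. Step $n$ is therefore regular if
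$|\xi_{n+1}|\le R-1$ and $h$ is small. We claim that there is a $C_*$,
independent of $R$, such that $|\xi_n|\le C_*$ for small $h$ whenever all
steps from node $n$ onwards are regular. With $R=C_*+1$, backward induction
then shows that every step is regular.

For $s\ge6$ we have $\omega=0$ and $|\zeta|\le C$, by Lemma \ref{lem:torque}
a). Let $v^k=(z^k,w^k)$ and $\xi^k=(\zeta^k,\omega^k)$ be the values of
$v/\eps$ and $\xi$ at $s=5+k\eps$. By Lemma \ref{lem:torque} b),
\begin{equation}\label{eq:xim}
\omega^m=0,\qquad|\zeta^m|\le Ch^r\eps|z^m|.
\end{equation}
In the variables $s/\eps$, $v/\eps$ and $\xi$, the method integrates the fixed
field $Y$ and its adjoint equation with step $h/\eps$. Over each period that
consists of regular steps, the standard error estimate gives
\begin{equation}\label{eq:period}
v^{k+1}=G(v^k)+O(h/\eps),\qquad
\xi^k=\big(DG(v^k)+O(h/\eps)\big)^T\xi^{k+1}.
\end{equation}
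Regular steps within one period change $|\xi|$ by at most a constant factor.
By Lemma \ref{lem:double} a), once $G(v^k)\in D_\rho$, all later $v^l$ belong
to $D_{\rho+1}$.

Suppose that $v^m\notin D_{\rho+1}$. Then $\|DG(v^k)\|\le1$ in all the regular
periods, by Lemma \ref{lem:double} b). Hence $|\xi_n|\le C|\zeta^m|$ for
$5\le s\le6$. This is at most one for small $h$, by \eqref{eq:xim}, since the
state $\eps z^m$ is bounded independently of $h$. Suppose instead that
$v^m\in D_{\rho+1}$. By Lemma \ref{lem:double} a) and b), at most one regular
period has $\|DG(v^k)\|>2$. Then \eqref{eq:m}, \eqref{eq:xim} and
\eqref{eq:period} give $|\xi_n|\le C2^mh^r\eps\le CA$ for $5\le s\le6$.

On $[1,2]$ and $[4,5]$, a backward step multiplies $\xi$ by
$I+hD_vY^\eps+O(h^2/\eps^2)$. Here $D_vY^\eps$ is symmetric, negative
semidefinite, and of size $O(1/\eps)$. The total growth factor of $|\xi|$ is
thus at most $1+o(1)$. On $[3,4]$, the variables $w$ and $\zeta$ are constant,
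and $\omega$ changes by $O(|\zeta|)$ because $\eps m=1$. On $[2,3]$ and for
$s\le1$, $\xi$ is constant. This proves the claim.

\emph{Step 3.} We follow the state forwards. Consider
$z'=-\mathbf n(z/\eps)$ with $|z(0)|\le3/2$. The speed is at least $1/\sqrt2$
while $|z|\ge\eps$, and afterwards $|z|$ decays at a rate of at least
$1/(\sqrt2\eps)$. Hence $z(3)=o(\eps)$. On $[1,2]$ and $[4,5]$ the map
$v\mapsto v+hY^\eps$ is nonexpansive. Both the exact flow and the method
differ from it by $O(h^2/\eps)$ per step, so the numerical error on these
intervals is $O(h/\eps)=o(\eps)$.

It follows that $v=o(\eps)$ at $s=2$. From there on $y$ is constant. At $s=3$
we have $w=e^{\ii y/\eps}+o(1)$. Let $\hat w=w/|w|$ at this junction. At $s=4$
we have $z=4\eps\hat w^m+o(\eps)$, and at $s=5$ also $w=o(\eps)$. Thus
\begin{equation}\label{eq:v0}
v^0=(4\hat w^m,0)+o(1).
\end{equation}
By \eqref{eq:period} and Lemma \ref{lem:double}, all $v^k$ lie in the interior
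of $D_{\rho+1}$, and
\begin{equation}\label{eq:orbit}
z^{k+1}=S(z^k)+O(h/\eps),\qquad|z^k|=4+o(1),
\end{equation}
where $S(z)=z^2/|z|$ near this circle.

\emph{Step 4.} We follow the dual backwards. By Lemma \ref{lem:torque} b) and
\eqref{eq:orbit},
\[
|\xi^m|\le Ch^r\eps,\qquad|\zeta^m\cdot\ii z^m|\ge ch^r\eps.
\]
Let $\tilde\xi^m=\xi^m$ and $\tilde\xi^k=DG(v^k)^T\tilde\xi^{k+1}$. Since
$\|DG(v^k)\|\le2$, we have
\[
|\xi^0-\tilde\xi^0|\le Cm2^m(h/\eps)|\xi^m|=o(1).
\]
By Lemma \ref{lem:double} c), $\tilde\omega^k=0$ and
$\tilde\zeta^k=DS(z^k)^T\tilde\zeta^{k+1}$. The identity
$DS(z)\,\ii z=2\,\ii S(z)$ and \eqref{eq:orbit} give
\[
\tilde\zeta^k\cdot\ii z^k=2\,\tilde\zeta^{k+1}\cdot\ii z^{k+1}
+O(h/\eps)|\tilde\zeta^{k+1}|.
\]
Consequently $\omega^0=o(1)$, and the number $Q^0=\zeta^0\cdot\ii z^0$
satisfies
\[
|Q^0|=2^m|\zeta^m\cdot\ii z^m|+o(1)\ge cA/2+o(1).
\]
The constant $c$ is independent of $A$. We fix $A$ so that $|Q^0|\ge3$ for
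small $h$.

At $s=4$ we still have $\zeta=\zeta^0$ and $\omega=o(1)$. Passing backwards
through $[3,4]$ adds to $\omega$ the $w$-gradient of
$4\eps\,\zeta^0\cdot(w/|w|)^m$, multiplied by $1+O(h)$. By \eqref{eq:v0}, at
$s=3$
\[
\omega=4(\zeta^0\cdot\ii\hat w^m)\,\ii\hat w+o(1)=Q^0\,\ii\hat w+o(1).
\]
The dual $\lambda_y$ is zero for $s\ge3$. Passing backwards through $[2,3]$
changes it to
\[
p=\big(1+O(h)\big)\,\omega\cdot\ii e^{\ii y/\eps}=Q^0+o(1),
\]
and it keeps this value on $[1,2]$. In particular $|p|\ge2$ for small $h$.

In \eqref{eq:ubar}, the clock contributes nothing. The terminal cost and the
last term of $H^\delta$ contribute $O(\eps)$. The remaining term gives
\[
\bar u=1-\frac1{\sqrt{1+p^2}}+o(1)\ge1-\frac1{\sqrt5}+o(1),
\]
which exceeds $1/2$ for small $h$.
\end{proof}

\end{document}
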